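\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip\noindent\textit{Step #1.} (#2)\par\noindent}

\title{The Price of Data Robustification for Low-Rank Tensor Models under Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to handle heavy tails is to shrink each observation and then fit a low-rank model by least squares. We determine the best accuracy that any shrinkage rule can give. For $n$ noisy copies of a low-rank tensor of order $d$ and side $p$, with $1+\epsilon$ moments in every direction, the minimax error is $(p/n)^{\epsilon/(1+\epsilon)}$. The error of the best shrinkage rule is, up to a logarithmic factor,
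\[
(m_*/n)^{\epsilon/(1+\epsilon)},\qquad m_*=p^{\{d+(1-(d-1)\epsilon)_+\}/2}.
\]
Thus shrinkage loses a power of $p$ in every case except that of matrices with finite variance, and the exponent has a phase transition at $\epsilon=1/(d-1)$. For $d\ge3$, rank-constrained minimization of any symmetric convex loss also loses a power of $p$. The same truncation attains the minimax rate when it is applied to the projected data that enter the partial gradients.
\end{abstract}

\section{Introduction}

\subsection{Robustification of Low-Rank Tensor Models}

Low-rank tensors describe multiway data with few parameters, but least squares estimates of them are fragile under heavy tails. \citet{ZWLS} distinguish three remedies. \emph{Loss robustification} replaces the squared loss, for example by the Huber loss. \emph{Data robustification} shrinks each observation before the model is fitted. \emph{Gradient robustification}, which they develop, truncates the partial gradients, and these involve only low-dimensional projections of the data. To motivate it, they suggest that data robustification may be suboptimal because it takes no account of the low-rank structure. They give no lower bound in support of this suggestion.

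The suggestion is not obviously right. A shrinkage rule need not act entrywise, and it can be designed with low rank in mind. For matrices with finite variance, shrinking the singular values of each observation is optimal up to a logarithm \citep{Minsker}. One might expect that the proper analogue for tensors, or for infinite variance, has simply not been found. This leads to the question studied here:
\begin{center}
\emph{How accurate is the best possible data robustification?}
\end{center}

We answer it for tensor principal component analysis (PCA) with $n$ replicates. Errors are written as $(m/n)^{\epsilon/(1+\epsilon)}$, and $m$ is called the effective dimension. Its minimax value is $p$. The results are as follows.
\begin{itemize}
\item[1.] Every shrinkage map has effective dimension at least $m_*$, as defined in the abstract. The map may depend on $n$, $p$, $\epsilon$ and the rank, and it need not be continuous, equivariant or computable. Truncating the Frobenius norm attains $m_*$ up to logarithms.
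\item[2.] Every convex loss that is invariant under signed permutations within each mode has effective dimension at least $p^{d/2}$. For penalized Huber-type losses this holds with constant probability. For general losses it holds at a polynomially small failure probability.
\item[3.] Projecting before truncating restores the effective dimension $p$. Given a warm start, one sweep over the partial gradients suffices.
\end{itemize}

Section \ref{sec:2} defines the model and the estimators, Section \ref{sec:3} states the results, and Section \ref{sec:4} discusses their scope. The proofs are in the appendices.

\subsection{Related Literature}

Samplewise shrinkage has been analyzed for vectors by \citet{CG}, for matrices by \citet{Minsker}, and for low-rank matrix regression by \citet{FWZ}. These are the closest earlier works. They give upper bounds for particular maps, whereas we optimize over all maps. Robust losses for tensors are studied by \citet{SLCX} and \citet{SX}, under sub-Gaussian designs or independent noise entries. \citet{AY} show that one estimator, the tensor SVD, is suboptimal when the noise entries are independent and heavy-tailed. We know of no earlier lower bound in low-rank estimation that covers a whole class of robust procedures.

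The minimax rate for a vector mean under $1+\epsilon$ directional moments is due to \citet{CTBJ}. Estimators that treat each direction separately appear in \citet{LM}; see \citet{ORT} for robust estimation of moment tensors. Robust gradient estimation for convex problems is developed by \citet{PSBR}. Table \ref{tab:1} places our results among the existing ones.

\begin{table}[ht]
\centering\small
\caption{Effective dimension $m$ in the rate $(m/n)^{\epsilon/(1+\epsilon)}$, with logarithms omitted. The second row is the rate stated for regression in that paper, under weaker, local moment conditions.}
\label{tab:1}
\medskip
\begin{tabular}{lll}
\toprule
Method & Setting & $m$\\
\midrule
Spectral shrinkage \citep{Minsker} & $d=2$, $\epsilon=1$ & $p$\\
Entrywise gradient truncation \citep{ZWLS} & warm start & $p^{(1+\epsilon)/(2\epsilon)}$\\
\midrule
Best shrinkage map (Theorems \ref{thm:lower}, \ref{thm:upper}) & $\epsilon\le1/(d-1)$ & $p^{\{d+1-(d-1)\epsilon\}/2}$\\
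 & $\epsilon\ge1/(d-1)$ & $p^{d/2}$\\
Any symmetric convex loss (Theorem \ref{thm:convex}) & high probability & at least $p^{d/2}$\\
Truncation after projection (Theorem \ref{thm:grad}) & all $d$, $\epsilon$ & $p$ (minimax)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Fix $d\ge2$ and $r\ge1$, and let $p\ge\max(2,r)$. Let $\T$ be the space of order-$d$ tensors of size $p\times\dots\times p$, and $\T_r$ the set of those with all Tucker ranks at most $r$. We write $\circ$ for the outer product, $\times_k$ for the mode-$k$ product, and $X_{(k)}$ for the mode-$k$ matricization. The Frobenius norm is $\|X\|_\F$. The spectral norm $\|X\|$ is the maximum of $\ip Xw$ over rank-one tensors $w$ with $\|w\|_\F=1$. Positive constants $c$ and $C$ depend only on $d$ and $r$. For $\epsilon\in(0,1]$, put
\[
q=1+\epsilon,\qquad a=\epsilon/q,\qquad \gamma=p^{-d/2},\qquad K=p^{(1-(d-1)\epsilon)_+},\qquad m_*=\sqrt K/\gamma .
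\]
Note that $a+1/q=1$.

\section{Methodology}\label{sec:2}

\subsection{Heavy-Tailed Tensor PCA}

We observe independent copies $Y_1,\dots,Y_n$ of a random tensor $Y$ and estimate $A=\E Y$.

\begin{assumption}\label{as:1}
The mean satisfies $A\in\T_r$ and $\|A\|_\F\le1$. For every $W\in\T$ with $\|W\|_\F=1$, we have $\E|\ip{Y-A}{W}|^{q}\le1$.
\end{assumption}

Let $\cP$ be the set of laws satisfying Assumption \ref{as:1}. Let $\cP_\sigma\subset\cP$ consist of those whose mean has rank one and norm in $[\sigma/2,2\sigma]$. The noise entries may be dependent, as in \citet{ZWLS}. Assumption \ref{as:1} bounds all of their local noise moments by one, at every radius. Our lower bounds therefore hold under their noise condition as well.

\subsection{Three Classes of Estimators}

\begin{definition}[Data robustification]
For a measurable map $\psi:\T\to\T$, let $\bar\psi=n^{-1}\sum_i\psi(Y_i)$, and let $\widehat A_\psi$ be any point of $\T_r$ nearest to $\bar\psi$ in Frobenius norm.
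\end{definition}

Equivalently, $\widehat A_\psi$ is the exact rank-constrained least squares fit to the shrunk data. The basic example, defined in any Euclidean space, is the norm truncation
\[
\psi_\tau(y)=y\min(1,\tau/\|y\|_\F).
\]

\begin{definition}[Loss robustification]
A function $\ell:\T\times\T\to\R$ is a symmetric convex loss if $\ell(\cdot\,;y)$ is convex for every $y$, and $\ell(gB;gy)=\ell(B;y)$ whenever $g$ applies a signed permutation to each mode. Let $\Err_\ell$ be the supremum of $\|B-A\|_\F$ over the minimizers $B\in\T_r$ of $\sum_i\ell(B;Y_i)$, with $\Err_\ell=\infty$ if there is none.
\end{definition}

This class contains the Huber and absolute losses, whether applied entrywise, to a norm, or to the singular values of a matricization. It also allows nuclear norm penalties, invariant sample weights, and equivariant preprocessing of each observation.

For gradient robustification, consider the loss $\frac12\|Y-S\times_{j=1}^dU_j\|_\F^2$ at factors $U_j\in\R^{p\times r}$ with orthonormal columns. Its partial gradients are
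\[
\nabla_{U_k}=\big\{U_kS_{(k)}-(Y\times_{j\ne k}U_j^\top)_{(k)}\big\}S_{(k)}^\top,\qquad \nabla_S=S-Y\times_{j=1}^dU_j^\top .
\]
As \citet{ZWLS} observe, they depend on $Y$ only through projections of dimension $O(p)$. We truncate these projections in norm, in one sweep of higher-order orthogonal iteration.

\begin{definition}[Projected sweep]
Given $U_1,\dots,U_d$, split the sample into two halves. Let $\widehat M_k$ be the average of $\psi_\tau((Y_i\times_{j\ne k}U_j^\top)_{(k)})$ over the first half, and let $\widehat U_k$ hold its $r$ leading left singular vectors. Let $\widehat S$ be the average of $\psi_\tau(Y_i\times_{j=1}^d\widehat U_j^\top)$ over the second half. Return $\widehat A_{\mathrm{sw}}=\widehat S\times_{j=1}^d\widehat U_j$.
\end{definition}

\section{Rates of the Three Approaches}\label{sec:3}

\subsection{Data Robustification}

\begin{theorem}\label{thm:lower}
Let $n\ge Cm_*$. For every map $\psi$ the following hold.
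\begin{itemize}
\item[(a)] $\sup_{\cP}\E\|\widehat A_\psi-A\|_\F\ge c\,(m_*/n)^a$.
\item[(b)] For every $\sigma\in(0,1/4]$,
\[
\sup_{\cP_\sigma}\E\|\widehat A_\psi-A\|_\F\ge c\min\big\{\sigma,\ (m_*/n)^a,\ \sqrt p\,n^{-a}\big\}.
\]
\end{itemize}
Both bounds also hold for the spectral norm risk $\E\|\bar\psi-A\|$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n\ge m_*$ and $\psi=\psi_\tau$ with $\tau=\gamma^{-1}(n/m_*)^{1/q}$. Then
\[
\sup_{\cP}\E\|\widehat A_\psi-A\|_\F\le C\sup_{\cP}\E\|\bar\psi-A\|\le C\,(m_*/n)^a\log^4p .
\]
\end{theorem}

Together, the two theorems give the exact exponent of $p$ for all $d$ and $\epsilon$. With finite variance the best shrinkage has error $p^{d/4}/\sqrt n$, against the minimax rate $\sqrt{p/n}$. So Minsker's estimator has no analogue for $d\ge3$. For matrices, $m_*=p^{(3-\epsilon)/2}$, so it has no rate-optimal analogue under infinite variance either. The exponent $d/4$ is also the conjectured computational threshold of Gaussian tensor PCA \citep{ZX}, but no computational restriction is imposed here.

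Part (b) shows that, for $\epsilon<1$, a strong signal does not remove the loss. If $\epsilon\ge1/(d-1)$, no shrinkage improves on $\sqrt p\,n^{-a}$, which is the rate of the untruncated sample mean in $\R^p$.

\begin{remark}
The obstruction is as follows. A signal along a rank-one tensor $t$ can be carried entirely by rare, large rank-one observations, each having correlation only $\gamma$ with $t$. One such observation reveals almost nothing about $t$. To avoid bias, $\psi$ must therefore preserve rank-one spikes of this size in typical directions. Under another law, the same spikes are pure noise. When $\epsilon\ge1/(d-1)$, the worst case is a single spike. When $\epsilon<1/(d-1)$, it is $K$ spikes that share $d-1$ factors with the signal. This change causes the phase transition.
\end{remark}

\subsection{Loss Robustification}

\begin{theorem}\label{thm:convex}
Let $n\ge Cp^{d/2}$, let $\ell$ be a symmetric convex loss, and let $\mathcal E$ be the event $\{\Err_\ell\ge c\,(p^{d/2}/n)^a\}$.
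\begin{itemize}
\item[(a)] Some law in $\cP$ has $\PP(\mathcal E)\ge p^{-d\epsilon/2}/6$.
\item[(b)] If $\ell(B;y)=\rho(y-B)+h(B)$, where $\rho$ and $h$ are convex and invariant under signed permutations of each mode, then some law in $\cP$ has $\PP(\mathcal E)\ge1/4$.
\item[(c)] If $\ell(B;y)=\rho(y-B)$, then for every $\sigma\in[(p^{d/2}/n)^a,1/4]$ the law in (a) can be taken in $\cP_\sigma$.
\end{itemize}
\end{theorem}

Guarantees for robust tensor estimators are usually stated with probability $1-p^{-C}$. For $d\ge3$ and $C>d\epsilon/2$, part (a) rules out such a guarantee at the minimax rate for every symmetric convex loss, however it is tuned in advance. This is consistent with the positive results of \citet{SX}, because the noise entries in our examples are dependent.

\subsection{Gradient Robustification}

The last result shows that the losses above belong to the methods and not to the model. Its proof uses standard arguments. Let $\mathcal N$ be the set of outer products of $d$ vectors from a minimal $1/(2d)$-net of the unit sphere of $\R^p$. In the spirit of \citet{LM}, define
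\[
\widetilde A\in\arg\min_{B\in\T_r}\ \max_{w\in\mathcal N}\Big|\ip Bw-\frac1n\sum_{i=1}^n\psi_{\tau_0}(\ip{Y_i}w)\Big|,\qquad \tau_0=(n/p)^{1/q}.
\]

\begin{theorem}\label{thm:grad}
Suppose Assumption \ref{as:1} holds and $n\ge p$.
\begin{itemize}
\item[(a)] The bound $\|\widetilde A-A\|_\F\le C(p/n)^a$ holds in expectation, and with probability at least $1-e^{-p}$.
\item[(b)] Let $U_1,\dots,U_d$ be independent of the sample, with $\|U_k^\top v\|_2\ge\|v\|_2/2$ for all $v$ in the column space of $A_{(k)}$. Take $\tau=\sqrt p\,\tau_0$. Then $\|\widehat A_{\mathrm{sw}}-A\|_\F\le C(p/n)^a$ holds in expectation, and with probability at least $1-(d+1)e^{-\sqrt p}$.
\end{itemize}
\end{theorem}

This rate is minimax. Lemmas 5.1 and 5.2 of \citet{CTBJ} give laws of a vector $X\in\R^p$, with directional central $q$-th moments at most one and means of norm at most one, for which every estimator errs by $c(p/n)^a$ with probability at least $1/4$. Taking $Y=X\circ e_1\circ\dots\circ e_1$ embeds them in $\cP$.

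\begin{remark}
The sweep runs in polynomial time. Let $\underline\sigma$ be the smallest nonzero singular value among the matrices $A_{(k)}$. Any $B\in\T_r$ with $\|B-A\|_\F\le\underline\sigma/2$ has factors that satisfy the condition in (b). Once $\underline\sigma\gg(m_*/n)^a\log^4p$, the estimator of Theorem \ref{thm:upper}, computed on a separate subsample, supplies such a $B$ with probability tending to one. For matrices, the combined procedure needs only singular value decompositions.
\end{remark}

\section{Conclusion and Discussion}\label{sec:4}

In low-rank estimation, the order of truncation and projection changes the rate. Truncating first gives effective dimension $m_*$ at best, while projecting first gives $p$. This proves the suggestion of \citet{ZWLS} and identifies the one exception to it, matrices with finite variance.

Several questions remain. A factor $\log^4p$ separates Theorems \ref{thm:lower} and \ref{thm:upper}. For $\epsilon<1/(d-1)$, we do not know whether a convex loss can improve on $m_*$. Theorem \ref{thm:convex} uses symmetry, although Theorem \ref{thm:lower} does not. Both theorems concern rules fixed before the data are seen. Some such restriction is necessary, since a rule that may depend on pilot factors can project onto them. Finally, we have not treated scalar-response regression, where the answer may depend on the design.

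\appendix

\section{Preliminaries}

A tensor $B\in\T_k$ is a linear combination of at most $k^d$ orthonormal rank-one tensors. Hence
\begin{equation}\label{eq:dual}
|\ip XB|\le k^{d/2}\|X\|\,\|B\|_\F\qquad(X\in\T,\ B\in\T_k).
\end{equation}

\begin{lemma}\label{lem:proj}
Let $\widehat A$ be a point of $\T_r$ nearest to $X$.
\begin{itemize}
\item[(i)] For $A\in\T_r$, we have $\|\widehat A-A\|_\F\le C\|X-A\|$.
\item[(ii)] We have $\|X\|\le\|\widehat A\|_\F$.
\item[(iii)] Let $t=u_1\circ\dots\circ u_d$ with unit vectors $u_j$, and let $\Pi_t$ be the orthogonal projection onto $\{v\circ u_2\circ\dots\circ u_d:v\in\R^p\}$. If $A=xt$ with $x\ge0$, then $\|\Pi_t(X-A)\|_\F\le C\|\widehat A-A\|_\F$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\|\widehat A-A\|_\F^2\le2\ip{X-A}{\widehat A-A}$ and \eqref{eq:dual}.

The linear space $\{\widehat A\times_1M:M\in\R^{p\times p}\}$ lies in $\T_r$ and contains $\widehat A$, so $X-\widehat A$ is orthogonal to it. In particular, $\|X-\widehat A\|_\F^2=\|X\|_\F^2-\|\widehat A\|_\F^2$. Comparison with the best rank-one approximation gives (ii).

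For (iii), put $\delta=\|\widehat A-A\|_\F$. By (ii), $\|X-\widehat A\|\le2(x+\delta)$. If $x\le\delta$, then $\|\Pi_t(X-A)\|_\F\le\|X-A\|\le5\delta$. If $x>\delta$, take a unit vector $v$ and $M=vu_1^\top$. Orthogonality and \eqref{eq:dual} give
\[
x\ip{X-\widehat A}{v\circ u_2\circ\dots\circ u_d}=\ip{X-\widehat A}{(A-\widehat A)\times_1M}\le Cx\delta .
\]
Thus $\|\Pi_t(X-\widehat A)\|_\F\le C\delta$, and (iii) follows.
\end{proof}

Let $\cS$ be the set of tensors $u_1\circ\dots\circ u_d$ with all $u_j\in\{\pm p^{-1/2}\}^p$. For $t=u_1\circ\dots\circ u_d\in\cS$, let $\mu_t$ be the law of $s=\xi_1\circ\dots\circ\xi_d$, where the $\xi_j$ are obtained from the $u_j$ by flipping each coordinate independently with probability $(1-p^{-1/2})/2$.

\begin{lemma}\label{lem:spike}
Let $s,s_1,\dots,s_N$ be independent with law $\mu_t$.
\begin{itemize}
\item[(i)] $\E s=\gamma t$, and $\E\ip sW^2\le2^d\gamma^2\|W\|_\F^2$ for all $W$.
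\item[(ii)] If $t$ is itself uniform on $\cS$, then $s$ is uniform on $\cS$ and $\E[t\mid s]=\gamma s$.
\item[(iii)] $\E\|s_1+\dots+s_N\|\le C(1+N\gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
The factors $\xi_j$ are independent, with $\E\xi_j=p^{-1/2}u_j$ and
\[
\E\xi_j\xi_j^\top=p^{-1}(1-p^{-1})I+p^{-1}u_ju_j^\top\preceq2p^{-1}I .
\]
This gives (i). For uniform $t$, the pair $(t,s)$ is exchangeable, which gives (ii).

Part (iii) is a familiar type of bound for sums of simple tensors \citep[compare][]{Zh}. Let $M_j$ be the $N\times p$ matrix whose rows are the $j$-th factors of $s_1,\dots,s_N$. By H\"older's inequality, $\|\sum_is_i\|\le\prod_j\|M_j\|_{\ell_2\to\ell_d}$, and the $M_j$ are independent. We have $\|\E M_j\|_{\ell_2\to\ell_d}=p^{-1/2}N^{1/d}$. For a standard Gaussian $N\times p$ matrix $G$, symmetrization, Gaussian comparison and Chevet's inequality \citep{LT} give
\[
\E\|M_j-\E M_j\|_{\ell_2\to\ell_d}\le Cp^{-1/2}\,\E\|G\|_{\ell_2\to\ell_d}\le Cp^{-1/2}(\sqrt p+N^{1/d}).
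\]
Hence $\E\|M_j\|_{\ell_2\to\ell_d}\le C\{1+(N\gamma)^{1/d}\}$, and (iii) follows.
\end{proof}

Write $Q(B,\pi,Z)$ for the law of a tensor that equals a random tensor $Z$ with probability $\pi$, and a fixed tensor $B$ otherwise. Observations of the first kind are called spikes. Centering at most doubles an $L^q$ norm. So this law satisfies the moment condition of Assumption \ref{as:1} whenever
\begin{equation}\label{eq:adm}
\|B\|_\F\le\tfrac14\qquad\text{and}\qquad\pi^{1/q}\sup_{\|W\|_\F=1}(\E\ip ZW^2)^{1/2}\le\tfrac14 .
\end{equation}
Put $c_0=2^{-d-4}$. For $Z=\lambda s$ with $s\sim\mu_t$, Lemma \ref{lem:spike}(i) shows that the second condition holds if $\pi(\lambda\gamma)^q\le c_0$.

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof has three steps. The first shows that an accurate map must preserve large spikes. Its averaging argument is akin to the fingerprinting method in differential privacy \citep{DSSUV}. The other two steps turn the preserved spikes into estimation error.

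Let $R$ be the supremum to be bounded, and assume it is finite. Put $x=0$ in part (a) and $x=\sigma$ in part (b). By Lemma \ref{lem:proj}(iii), every law in the relevant class whose mean is a nonnegative multiple of $t\in\cS$ satisfies
\begin{equation}\label{eq:oracle}
\E\|\Pi_t(\bar\psi-A)\|_\F\le CR .
\end{equation}
In particular, the point mass at $xt$ gives
\begin{equation}\label{eq:point}
\|\Pi_t(\psi(xt)-xt)\|_\F\le CR .
\end{equation}

\step{1}{Spikes must be preserved}
Suppose that $\lambda>0$ and $\Delta\in(0,1]$ satisfy
\begin{equation}\label{eq:pair}
\pi:=\Delta/(\lambda\gamma)\le\tfrac12,\qquad\Delta(\lambda\gamma)^\epsilon\le c_0,\qquad\text{and, in part (b), }\Delta\le\sigma .
\end{equation}
The law $Q(xt,\pi,\lambda s)$ with $s\sim\mu_t$ has mean $\{(1-\pi)x+\Delta\}t$ and belongs to the class. By \eqref{eq:oracle} and Jensen's inequality, $|\E\ip{\bar\psi-A}t|\le CR$. Together with \eqref{eq:point}, this gives
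\[
\pi\,\E_{s\sim\mu_t}\ip{\psi(\lambda s)}t\ge\Delta-CR .
\]
Average over uniform $t$. By Lemma \ref{lem:spike}(ii), the left side becomes $\pi\gamma\,\E\ip{\psi(\lambda s)}s$ with $s$ uniform on $\cS$. Since $\pi\gamma=\Delta/\lambda$, either $R\ge c\Delta$, or
\begin{equation}\label{eq:keep}
\E\ip{\psi(\lambda s)}s\ge\lambda/2\qquad\text{for $s$ uniform on $\cS$.}
\end{equation}

\step{2}{One spike, for part (a)}
Take $\lambda\gamma=(n\gamma)^{1/q}/4$ and $\Delta=c_0(n\gamma)^{-a}$. Then $\pi=4c_0/(n\gamma)$, and \eqref{eq:pair} holds. Suppose that \eqref{eq:keep} holds.

The law $Q(0,1/n,\lambda s)$ with $s$ uniform has mean zero. It satisfies \eqref{eq:adm}, because $\E\ip sW^2=\gamma^2\|W\|_\F^2$. By Lemma \ref{lem:proj}(ii), $\E\|\bar\psi\|\le R$ under this law. The same bound for the point mass at zero gives $\|\psi(0)\|\le R$. Exactly one spike occurs with probability $(1-1/n)^{n-1}\ge1/3$. Testing $\bar\psi$ against the direction of that spike gives
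\[
R\ge\tfrac13\{\lambda/(2n)-R\},
\]
so $R\ge\lambda/(8n)=(n\gamma)^{-a}/32$. In both alternatives of Step 1,
\begin{equation}\label{eq:first}
R\ge c\,(p^{d/2}/n)^a .
\end{equation}

\step{3}{Many spikes with common factors}
Put
\[
\lambda=\tfrac14\sqrt p\,(n/K)^{1/q},\qquad\Delta_0=\sqrt{p/K}\,(K/n)^a=4\sqrt K\lambda/n .
\]
Comparing exponents of $p$ shows that
\begin{equation}\label{eq:cases}
\Delta_0=(m_*/n)^a\ \text{ if }(d-1)\epsilon\le1,\qquad\Delta_0=\sqrt p\,n^{-a}\le(m_*/n)^a\ \text{ otherwise.}
\end{equation}
Take $\Delta=c_0\Delta_0$ in part (a), and $\Delta=\min(c_0\Delta_0,\sigma)$ in part (b). Then $\pi\le4c_0m_*/n$ and $\Delta(\lambda\gamma)^\epsilon\le c_0(p^{1-(d-1)\epsilon}/K)^{1/2}\le c_0$, so \eqref{eq:pair} holds. Since $K\le m_*$, we may also assume $n\ge16K$, so that $\lambda\ge1\ge4x$.

Suppose that \eqref{eq:keep} holds, and let $\xi$ be uniform on $\{\pm p^{-1/2}\}^p$. By averaging, there is $t=u_1\circ\dots\circ u_d\in\cS$ such that $s=\xi\circ u_2\circ\dots\circ u_d$ satisfies
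\[
\E\|\Pi_t\psi(\lambda s)\|_\F\ge\E\ip{\psi(\lambda s)}s\ge\lambda/2 .
\]
The law $Q(xt,K/n,\lambda s)$ has mean $(1-K/n)xt$. It satisfies \eqref{eq:adm}, because $\E\ip sW^2\le\|W\|_\F^2/p$, and so it belongs to the class.

Draw two independent samples $(Y_i)$ and $(Y_i')$ from this law, and put $V_i=\Pi_t\{\psi(Y_i)-\psi(Y_i')\}$. The $V_i$ are independent and symmetric. By \eqref{eq:oracle} and the Khintchine--Kahane inequality,
\[
CnR\ge\E\Big\|\sum_iV_i\Big\|_\F\ge c\,\E\Big(\sum_i\|V_i\|_\F^2\Big)^{1/2}.
\]
Let $\mathcal I$ be the set of indices at which $Y_i$ is a spike and $Y_i'$ is not, and let $N=|\mathcal I|$. By \eqref{eq:point}, each $i\in\mathcal I$ has
\[
\E[\|V_i\|_\F\mid\mathcal I]\ge\lambda/2-x-CR\ge\lambda/4-CR .
\]
For $N\ge1$ we have $(\sum_i\|V_i\|_\F^2)^{1/2}\ge N^{-1/2}\sum_{i\in\mathcal I}\|V_i\|_\F$. Also, $\E N\ge K/2$ and $\E N^2\le2K^2$, so H\"older's inequality gives $\E\sqrt N\ge(\E N)^{3/2}(\E N^2)^{-1/2}\ge\sqrt K/4$. Therefore
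\[
CnR\ge\sqrt K(\lambda/4-CR).
\]
As $\sqrt K\le n$, it follows that $R\ge c\sqrt K\lambda/n\ge c\Delta_0$.

In both alternatives of Step 1, $R\ge c\Delta$. By \eqref{eq:cases}, this proves (b), and it proves (a) when $(d-1)\epsilon\le1$. Otherwise $m_*=p^{d/2}$, and (a) is \eqref{eq:first}. The statement about the spectral norm follows from Lemma \ref{lem:proj}(i). \qed

\subsection{Proof of Theorem \ref{thm:convex}}

We first reduce the loss to a function of one variable. We then show that one spike must exert more force than $n$ ordinary observations, and derive the three parts from this.

\step{1}{Restriction to a line}
Subtracting $\ell(0;y)$, assume that $\ell(0;y)=0$. For real $x,y$ and $s\in\cS$, put $L(x;y)=\ell(xs;ys)$. By symmetry, $L$ does not depend on $s$, and $L(-x;-y)=L(x;y)$. Let $L'$ denote the right derivative in $x$. The function $f=L(\cdot\,;0)$ is even, convex and nonnegative.

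Consider the permutations within each mode, conjugated by the signs of the factors of $s$. They form a group that fixes $s$, and the average of $gB$ over this group is $\ip Bs\,s$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ell(B;ys)\ge L(\ip Bs;y).
\end{equation}
Suppose that all observations have the form $y_is$ and that $\Err_\ell<\infty$. By \eqref{eq:jensen}, $H(x)=\sum_iL(x;y_i)$ has a minimizer, and every minimizer $x$ yields a minimizer $xs$ over $\T_r$. If $H'(x_0)\le0$, some minimizer is at least $x_0$. If $H'(x_0)\ge0$, some minimizer is at most $x_0$.

\step{2}{The force of one spike}
Let $\delta\in(0,1/8)$ be a small constant, and put
\[
\pi=\delta/(n\gamma),\qquad\lambda\gamma=c_0(n\gamma)^{1/q},\qquad\Delta=\pi\lambda\gamma=\delta c_0(n\gamma)^{-a},\qquad x_0=\Delta/4 .
\]
Let $\eta=\gamma^\epsilon/6$ in parts (a) and (c), and $\eta=1/4$ in part (b). Suppose, for a contradiction, that $\PP(\Err_\ell>\delta\Delta)<\eta$ for every law in the class.

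Fix $t\in\cS$ and sample from $Q(0,\pi,\lambda s)$ with $s\sim\mu_t$. This law lies in $\cP$ and has mean $A=\Delta t$. Let $\lambda s_1,\dots,\lambda s_N$ be the spikes, and let $S=\sum_is_i$. Lemma \ref{lem:spike} gives $\E|\ip St|\le C\delta$ and $\E\|S\|\le C$. Also, $\E N\le n/8$. By Markov's inequality, there is a sample on which
\[
\Err_\ell\le\delta\Delta,\qquad N\le n/2,\qquad|\ip St|\le C\delta,\qquad\|S\|\le C .
\]
A minimizer $\widehat A$ for this sample has $\ip{\widehat A}t\ge\Delta/2$. By \eqref{eq:dual},
\[
|\ip S{\widehat A}|\le\Delta|\ip St|+C\|S\|\,\|\widehat A-A\|_\F\le C\delta\Delta .
\]
Let $\phi$ be any subgradient of $L(\cdot\,;\lambda)$ at zero. Comparing $\widehat A$ with $0$ and using \eqref{eq:jensen},
\[
0\ge(n-N)f(\ip{\widehat A}t)+\phi\ip S{\widehat A}\ge\tfrac n2f(\Delta/2)-C\delta\Delta|\phi| .
\]
Convexity gives $f(\Delta/2)\ge x_0f'(x_0)$. For $\delta$ small enough, we conclude that
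\begin{equation}\label{eq:force}
|\phi|\ge7nf'(x_0).
\end{equation}

\step{3}{Part (a)}
Fix $s\in\cS$. The law $Q(0,1/4,2x_0s)$ lies in $\cP$ and has mean $x_0s/2$. With positive probability, it yields $j\ge n/8$ nonzero observations and $\Err_\ell\le\delta\Delta<x_0/2$. Step 1 then forces $jL'(x_0;2x_0)+(n-j)f'(x_0)>0$. Hence
\begin{equation}\label{eq:bulk}
L'(x_0;2x_0)\ge-7f'(x_0).
\end{equation}

Now consider $Q(2x_0s,\gamma^\epsilon/n,\pm\lambda s)$, with a uniformly random sign. It satisfies \eqref{eq:adm}, since $(\gamma^\epsilon/n)^{1/q}\lambda=c_0$. Its mean is $xs$ with $x\ge3x_0/2$. Because $-\phi$ is a subgradient of $L(\cdot\,;-\lambda)$ at zero, one of the two values $y=\pm\lambda$ has $L'(x_0;y)\ge|\phi|$. With probability at least $\gamma^\epsilon/6$, exactly one spike occurs and it has that sign. On this event, \eqref{eq:force} and \eqref{eq:bulk} give $H'(x_0)\ge0$. By Step 1, $\Err_\ell\ge x_0/2>\delta\Delta$, which is a contradiction.

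\step{4}{Parts (b) and (c)}
For (b), write $\rho_1(x)=\rho(xs)$ and $h_1(x)=h(xs)$. Both are even and convex, so \eqref{eq:force} applies to $\phi=-\rho_1'(\lambda)\le0$. The law $Q(0,1/n,2\lambda s)$ with $s$ uniform on $\cS$ has mean zero and satisfies \eqref{eq:adm}. With probability at least $1/3$ it yields exactly one spike. Since $2\lambda-x_0>\lambda$, on this event
\[
H'(x_0)\le(n-1)f'(x_0)+h_1'(x_0)-\rho_1'(\lambda)\le nf'(x_0)-|\phi|\le0 .
\]
Thus $\Err_\ell\ge x_0$, which is again a contradiction.

For (c), add $\sigma t$ to every observation in Step 2, and add $\sigma s$ to every observation in Step 3. The central moments do not change, and $\Delta\le\sigma$, so all the laws lie in $\cP_\sigma$. The loss depends only on $y-B$. Step 2 therefore applies to $\widehat A-\sigma t$, on comparing $\widehat A$ with $\sigma t\in\T_r$. Step 3 applies to the translated function $H$. \qed

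\section{Proofs of the Upper Bounds}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:trunc}
Let $X\in\R^k$ satisfy $\E|\ip Xv|^q\le4$ for all unit vectors $v$, and let $X_1,\dots,X_n$ be independent copies of $X$.
\begin{itemize}
\item[(i)] $\|\E\psi_\tau(X)-\E X\|_2\le C(\sqrt k/\tau)^\epsilon$.
\item[(ii)] For every orthogonal projection $\Pi$ of rank $j$, $\E\|\Pi\psi_\tau(X)\|_2^2\le C\tau^{1-\epsilon}j^{q/2}$.
\item[(iii)] For $z>0$, with probability at least $1-e^{-z}$,
\[
\Big\|\frac1n\sum_i\psi_\tau(X_i)-\E X\Big\|_2\le C\Big\{\Big(\frac{\sqrt k}\tau\Big)^\epsilon+\frac{\tau(\sqrt k+z)}n\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
As in Lemma 4.1 of \citet{CTBJ}, averaging over a standard Gaussian vector $g$ gives
\[
\E\|\Pi X\|_2^q\le C\,\E|\ip X{\Pi g}|^q\le Cj^{q/2}.
\]
The bias in a unit direction $v$ is at most $\E[|\ip Xv|(\|X\|_2/\tau)^\epsilon]$, so H\"older's inequality gives (i). Part (ii) follows from $\|\Pi\psi_\tau(X)\|_2^2\le\tau^{1-\epsilon}\|\Pi X\|_2^q$.

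Let $V$ be the norm of the centered average of the $\psi_\tau(X_i)$. By (ii), $\E V\le C(\tau^{1-\epsilon}k^{q/2}/n)^{1/2}$, and each directional variance of $\psi_\tau(X)$ is at most $C\tau^{1-\epsilon}$. Talagrand's inequality, in the form of \citet{Bou}, gives
\[
V\le2\E V+C(\tau^{1-\epsilon}z/n)^{1/2}+C\tau z/n
\]
with probability at least $1-e^{-z}$. Applying $\sqrt{xy}\le x+y$ to both square roots, and adding (i), gives (iii).
\end{proof}

The next lemma controls the fluctuation in spectral norm. Other bounds for sums of random tensors are given by \citet{BGJLR} and \citet{AA}. The squaring device in Step 4 is the one used for odd-order tensors by \citet{HSS} and \citet{BM}. The splitting in Step 2 resembles the tensor-train construction of \citet{Os}.

We use two matrix inequalities. Let $X_i$ be independent matrices with $\|X_i\|\le\beta$, and let $N$ be the sum of their two dimensions. If they are centered, then \citep{Tr16}
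\begin{equation}\label{eq:bern}
\E\Big\|\sum_iX_i\Big\|^2\le C\Big(\Big\|\sum_i\E X_iX_i^\top\Big\|+\Big\|\sum_i\E X_i^\top X_i\Big\|\Big)\log N+C\beta^2\log^2N .
\end{equation}
If they are positive semidefinite, then \citep[Theorem 5.1.1]{Tr15}
\begin{equation}\label{eq:cher}
\E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\E X_i\Big\|+\beta\log N .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $Z_1,\dots,Z_n\in\T$ be independent and centered, with $\|Z_i\|_\F\le1$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma=\sum_i\E\,\mathrm{vec}(Z_i)\mathrm{vec}(Z_i)^\top$. Suppose that $b\ge1$, that $\nu_1+\dots+\nu_p\le b$, and that $\sqrt j\,\nu_j\le b$ for all $j$. Then
\[
\E\Big\|\sum_iZ_i\Big\|\le C\sqrt b\,\log^4p .
\]
\end{lemma}

\begin{proof}
We split the family $(Z_i)$ into $O(\log^3p)$ pieces and bound each piece by $C\sqrt b\log p$. Each piece is obtained by applying deterministic orthogonal projections to all the $Z_i$. This preserves independence, centering and the norm bound, and it increases no eigenvalue of $\Sigma$. We reuse the symbols $Z_i$ and $\Sigma$ for the current piece.

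For a set $I$ of modes, let $Z_{[I]}$ be the matricization with rows indexed by $I$, and put $\Sigma_I=\sum_i\E Z_{i,[I]}Z_{i,[I]}^\top$. The empty set of modes corresponds to a one-dimensional space. We have $\tr\Sigma_I=\tr\Sigma$, together with the following two facts.
\begin{itemize}
\item[(F1)] If the rows of all $Z_{i,[I]}$ lie in a fixed subspace of dimension $j$, then $\|\Sigma_I\|\le\nu_1+\dots+\nu_j$. Indeed, $x^\top\Sigma_Ix$ is the sum of $(x\otimes y)^\top\Sigma(x\otimes y)$ over an orthonormal basis $y$ of that subspace.
\item[(F2)] A projection $P$ acting only on modes in $I$ replaces $\Sigma_I$ by $P\Sigma_IP$. A projection acting only on modes outside $I$ decreases $\Sigma_I$ in the semidefinite order.
\end{itemize}

\step{1}{Split the spectrum}
For $h=0,1,\dots$, project onto the eigenvectors of $\Sigma$ with indices in $[2^h,2^{h+1})$. This gives $O(\log p)$ pieces. With $v=\nu_{2^h}$, each nonzero piece satisfies
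\begin{equation}\label{eq:flat}
\|\Sigma\|\le v\le b,\qquad\tr\Sigma\le2^hv\le b^2/v .
\end{equation}

\step{2}{Choose a middle mode}
Put $Z_i^0=Z_i$. For $k=1,\dots,d$, compute $\Sigma_{\{1,\dots,k\}}$ for the family $(Z_i^{k-1})$. Let $P_k$, acting on the first $k$ modes, project onto its eigenvectors with eigenvalue above $b$, and put $Z_i^k=P_kZ_i^{k-1}$. By \eqref{eq:flat}, $P_k$ has rank at most $b/v$, and $P_d=0$. Thus
\[
Z_i=\sum_{k=1}^d(Z_i^{k-1}-Z_i^k).
\]
Consider the $k$-th piece, and write $I=\{1,\dots,k-1\}$ and $J=\{k+1,\dots,d\}$. We claim that
\begin{equation}\label{eq:mid}
\|\Sigma_{I\cup\{k\}}\|\le b,\qquad\|\Sigma_{J\cup\{k\}}\|\le b,\qquad\|\Sigma_{I\cup J}\|\le b .
\end{equation}
The first bound holds by the definition of $P_k$, and the third is (F1) with $j=p$. For $k=1$, the second follows from \eqref{eq:flat}. For $k>1$, the range of $P_k$ lies in $\mathrm{range}(P_{k-1})\otimes\R^p$. The piece is therefore supported on $\mathrm{range}(P_{k-1})$ in the modes $I$, and (F1) gives the bound $(b/v)v=b$.

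\step{3}{Split the two sides}
Split the modes $I$ by the dyadic blocks of eigenvectors of $\Sigma_I$, and likewise split the modes $J$ by those of $\Sigma_J$. This gives $O(\log^2p)$ pieces, and (F2) preserves \eqref{eq:mid}. Suppose a piece uses the block $[2^h,2^{h+1})$ on $J$. Then $\|\Sigma_J\|\le2^{-h}b^2/v$ by \eqref{eq:flat} and (F2), while $\|\Sigma_{I\cup\{k\}}\|\le2^hv$ by (F1). The same holds with $I$ and $J$ exchanged. Hence
\begin{equation}\label{eq:prod}
\|\Sigma_{I\cup\{k\}}\|\,\|\Sigma_J\|\le b^2,\qquad\|\Sigma_{J\cup\{k\}}\|\,\|\Sigma_I\|\le b^2 .
\end{equation}

\step{4}{Bound one piece}
Slice a tensor $X$ along mode $k$ into matrices $X_1,\dots,X_p$, with rows indexed by $I$ and columns by $J$. Define
\[
\|X\|_*^2=\sup_{\|x\|_2=\|y\|_2=1}\sum_l(x^\top X_ly)^2,\qquad\Phi(X,X')=\sum_lX_l\otimes X_l'^\top .
\]
Then $\|X\|\le\|X\|_*$. Let $S=\sum_iZ_i$ and $M^2=\E\|S\|_*^2<\infty$. Expanding the square,
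\[
\sum_l(x^\top S_ly)^2=\sum_{i,l}(x^\top Z_{il}y)^2+(x\otimes y)^\top\Big\{\sum_{i\ne j}\Phi(Z_i,Z_j)\Big\}(y\otimes x).
\]
The first term is at most $\|\sum_iZ_{i,[I\cup J]}Z_{i,[I\cup J]}^\top\|$. By \eqref{eq:cher} and \eqref{eq:mid}, this has mean at most $C(b+\log p)$.

For the second term, let $S'$ be an independent copy of $S$. The matrix in braces is four times the average of $\Phi(\sum_{i\in T}Z_i,\sum_{j\notin T}Z_j)$ over all subsets $T\subset\{1,\dots,n\}$. Each of these has the law of a conditional expectation of $\Phi(S,S')$. Therefore
\begin{equation}\label{eq:dec}
M^2\le C(b+\log p)+4\,\E\|\Phi(S,S')\| .
\end{equation}

Given $S'$, the matrices $G_i=\Phi(Z_i,S')$ are independent and centered. The $(\alpha,\beta)$ block of $G_i$ is $\sum_l(Z_{il})_{\alpha\beta}S_l'^\top$, whose squared norm is at most $\|S'\|_*^2\sum_l(Z_{il})_{\alpha\beta}^2$. Summing over the blocks gives $\|G_i\|\le\|S'\|_*$. The block matrix $(\sum_i\E Z_{il}Z_{il'}^\top)_{l,l'}$ is $\Sigma_{I\cup\{k\}}$, so
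\[
\sum_i\E[G_iG_i^\top\mid S']=\sum_{l,l'}\Big(\sum_i\E Z_{il}Z_{il'}^\top\Big)\otimes S_l'^\top S'_{l'}\preceq\|\Sigma_{I\cup\{k\}}\|\ \mathrm{Id}\otimes\sum_lS_l'^\top S_l' .
\]
The norm of the right side is $\|\Sigma_{I\cup\{k\}}\|\,\|S'_{[J]}\|^2$. By \eqref{eq:bern}, \eqref{eq:mid} and \eqref{eq:prod}, its mean is at most
\[
C\,\|\Sigma_{I\cup\{k\}}\|\big(\|\Sigma_J\|+\|\Sigma_{I\cup\{k\}}\|+1\big)\log^2p\le Cb^2\log^2p .
\]
The same bound holds for $\sum_i\E[G_i^\top G_i\mid S']$, with $I$ and $J$ exchanged. Applying \eqref{eq:bern} conditionally, and then Jensen's inequality, gives
\[
\E\|\Phi(S,S')\|\le Cb\log^{3/2}p+CM\log p .
\]
Together with \eqref{eq:dec}, this yields $M\le C\sqrt b\log p$. Summing over the pieces completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The first inequality is Lemma \ref{lem:proj}(i). Since $\|A\|_\F\le1$, Lemma \ref{lem:trunc} applies to $Y$ with $\sqrt k=1/\gamma$. The bias of $\bar\psi$ is therefore at most $C(\gamma\tau)^{-\epsilon}=C(m_*/n)^a$.

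Put $Z_i=\{\psi_\tau(Y_i)-\E\psi_\tau(Y)\}/(2\tau)$, and note that $n\tau^{-q}=m_*\gamma^q=\sqrt K\gamma^\epsilon$. By Lemma \ref{lem:trunc}(ii), the eigenvalues in Lemma \ref{lem:sum} satisfy
\[
\nu_1+\dots+\nu_j\le C\sqrt K\gamma^\epsilon j^{q/2}\qquad(1\le j\le\gamma^{-2}).
\]
It follows that
\[
\nu_1+\dots+\nu_p\le C\sqrt K\,p^{\{1-(d-1)\epsilon\}/2}\le CK,\qquad\sqrt j\,\nu_j\le C\sqrt K(\gamma\sqrt j)^\epsilon\le CK .
\]
Lemma \ref{lem:sum} with $b=CK$ gives $\E\|\bar\psi-\E\bar\psi\|\le C(\tau/n)\sqrt K\log^4p$. Finally, $\sqrt K\tau/n=(m_*/n)^a$. \qed

\subsection{Proof of Theorem \ref{thm:grad}}

\step{1}{Part (a)}
We have $\log|\mathcal N|\le Cp$, and $\|X\|\le2\max_{w\in\mathcal N}|\ip Xw|$ for every $X$. Apply Lemma \ref{lem:trunc}(iii) with $k=1$ and take a union bound. With probability at least $1-e^{-z}$, the objective defining $\widetilde A$ is at most $C(1+z/p)(p/n)^a$ at $B=A$, and hence also at $B=\widetilde A$. The triangle inequality and \eqref{eq:dual} give the same bound for $\|\widetilde A-A\|_\F$, up to a constant. Take $z=p$, or integrate over $z$.

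\step{2}{Part (b)}
Put $M_k=A_{(k)}(\otimes_{j\ne k}U_j)$ and $S=A\times_{j=1}^d\widehat U_j^\top$. Apply Lemma \ref{lem:trunc}(iii), in dimension at most $Cp$, to each $\widehat M_k$. Apply it also to $\widehat S$, conditionally on the first half of the sample. With probability at least $1-(d+1)e^{-z}$,
\[
\max_k\|\widehat M_k-M_k\|_\F+\|\widehat S-S\|_\F\le C(1+z/\sqrt p)(p/n)^a .
\]
Let $Q_k=I-\widehat U_k\widehat U_k^\top$. Since $M_k$ has rank at most $r$, we have $\|Q_k\widehat M_k\|_\F\le\|\widehat M_k-M_k\|_\F$. The rows of $A_{(k)}$ lie in the tensor product of the column spaces of the $A_{(j)}$, $j\ne k$. The condition on the $U_j$ therefore gives
\[
\|Q_kA_{(k)}\|_\F\le2^{d-1}\|Q_kM_k\|_\F\le2^d\|\widehat M_k-M_k\|_\F .
\]
Finally, $\|\widehat A_{\mathrm{sw}}-A\|_\F\le\|\widehat S-S\|_\F+\sum_k\|Q_kA_{(k)}\|_\F$. Take $z=\sqrt p$, or integrate over $z$. \qed

\end{document}
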